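# The admissible inertial parameters of hybrid and shrinking projection algorithms in infinite-dimensional Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Xu and Li proved that the inertial hybrid and shrinking projection algorithms for strict pseudo-contractions converge strongly when the inertial parameters $\delta_n$ are bounded. We replace boundedness by an exact criterion. In an infinite-dimensional real Hilbert space, each algorithm converges strongly to the nearest fixed point, for every strict pseudo-contraction with a fixed point and all initial points, if and only if either $\sum_n(1+\delta_n^2)^{-1}=\infty$, or some $\delta_k$ vanishes and $\delta_{k+1},\delta_{k+3},\ldots\le-1$. For demicontractive mappings $T$ with $I-T$ demiclosed at zero, the series condition alone is necessary and sufficient in such spaces. Sufficiency holds in every dimension.

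*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J25.

*Key words and phrases.* Hybrid projection, shrinking projection, inertial parameter, strict pseudo-contraction, strong convergence.

## 1. Introduction

Let $H$ be a real Hilbert space, let $0\le\tau<1$, and write $\mathrm{Fix}(T)$ for the fixed point set of $T:H\to H$. The mapping $T$ is called

- (i) a *$\tau$-strict pseudo-contraction* if $\|Tx-Ty\|^2\le\|x-y\|^2+\tau\|(I-T)x-(I-T)y\|^2$ for all $x,y\in H$;
- (ii) *nonexpansive* if this holds with $\tau=0$;
- (iii) *$\tau$-demicontractive* if the inequality in (i) holds for all $x\in H$ and $y\in\mathrm{Fix}(T)$.

Mann's iteration for such mappings need not converge in norm. One remedy, which goes back to Haugazeau [6] (see also [2]), is to project the initial point onto outer approximations of the solution set. For nonexpansive mappings this gives the hybrid method of Nakajo and Takahashi [9] and the shrinking method of Takahashi, Takeuchi and Kubota [12]. Marino and Xu [8] carried the hybrid method over to strict pseudo-contractions.

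Following Polyak's idea of inertia [10], Dong, Yuan, Cho and Rassias [4] evaluated the nonexpansive mapping in the hybrid method at $w_n=x_n+\delta_n(x_n-x_{n-1})$. Tan, Xu and Li [13, Theorems 3.1 and 3.2] proved strong convergence of both inertial algorithms for strict pseudo-contractions and every bounded real sequence $\{\delta_n\}$. Related algorithms for monotone inclusions [14], split variational inclusions [16] and projective splitting [1, Assumption 3.9] also take the coefficient of $x_n-x_{n-1}$ to be bounded. We know of no earlier result that identifies which sequences can be used.

This paper answers that question in infinite dimension. Two conditions appear:

$$\sum_{n=0}^\infty\frac1{1+\delta_n^2}=\infty;\tag{A}$$

$$\text{there is }k\ge0\text{ such that }\delta_k=0\text{ and }\delta_{k+2j+1}\le-1\text{ for all }j\ge0.\tag{B}$$

For strict pseudo-contractions with a fixed point, either condition guarantees strong convergence of both algorithms. If both conditions fail and $\dim H=\infty$, we construct, for each algorithm, a strict pseudo-contraction with fixed points whose iterates converge to a point that is not fixed. The construction allows arbitrary signs and irregular growth of $\{\delta_n\}$, and it is the main part of the work. For demicontractive mappings with $I-T$ demiclosed at zero, the same two statements hold with (A) alone.

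Section 2 collects the tools. Section 3 proves sufficiency and Section 4 proves necessity. Section 5 gives examples, including a planar one for the hybrid algorithm.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We call $I-T$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. The projection $P_Cx$ onto a nonempty closed convex set $C$ is the unique $p\in C$ with $\langle p-x,p-y\rangle\le0$ for all $y\in C$. It satisfies

$$\|y-P_Cx\|^2\le\|y-x\|^2-\|P_Cx-x\|^2,\qquad y\in C.\tag{2.1}$$

The characterization also gives the following *projection test*. Suppose that $z$ lies on the boundaries of finitely many half-spaces $\{y:\langle\nu_i,y\rangle\ge b_i\}$ and is a nonnegative combination of the $\nu_i$. Then $z$ is the projection of $0$ onto their intersection.

**Lemma 2.1** ([3]). *If $N:H\to H$ is nonexpansive, then $I-N$ is demiclosed at zero.*

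**Lemma 2.2** (Kirszbraun–Valentine [7, 15]). *Every nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

The next reduction is standard.

**Lemma 2.3.** *Given $T:H\to H$, put*

$$N=\tau I+(1-\tau)T,\qquad\Gamma(w)=\{z\in H:\|Nw-z\|\le\|w-z\|\}.$$

- (i) *$T$ is a $\tau$-strict pseudo-contraction if and only if $N$ is nonexpansive.*
- (ii) *Let $\psi<1$ and $y=\psi w+(1-\psi)Tw$. Then $z\in\Gamma(w)$ if and only if $\|y-z\|^2\le\|w-z\|^2+(1-\psi)(\tau-\psi)\|w-Tw\|^2$.*
- (iii) *$T$ is $\tau$-demicontractive if and only if $\mathrm{Fix}(T)\subset\Gamma(w)$ for all $w$. In that case $\mathrm{Fix}(T)=\bigcap_w\Gamma(w)$ is closed and convex.*

*Proof.* For $a,b\in H$ we have

$$\|\psi a+(1-\psi)b\|^2-\|a\|^2-(1-\psi)(\tau-\psi)\|a-b\|^2=(1-\psi)\big(\|b\|^2-\|a\|^2-\tau\|a-b\|^2\big).$$

For (i), take $\psi=\tau$, $a=x-x'$ and $b=Tx-Tx'$. For (ii) and (iii), take $a=w-z$ and $b=Tw-z$, and compare a general $\psi$ with $\psi=\tau$. Finally, $\Gamma(w)=H$ if $Tw=w$, and otherwise $\Gamma(w)$ is a closed half-space that omits $w$. □

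We shall build counterexamples by prescribing a trajectory and then interpolating a mapping. This strategy is familiar from worst-case analysis; see [5, 11]. We need Lemma 2.2 in the following form.

A *datum* is a pair $(\omega_i,h_i)$, where $\omega_i\in H$, $h_i$ is a continuous affine function with gradient $\nu_i\ne0$, and $d_i:=-h_i(\omega_i)>0$. For two data put $R_{ij}=-h_i(\omega_j)/d_j$. We call them *compatible* if

$$\|\nu_j\|^2R_{ij}+\|\nu_i\|^2R_{ji}\le2\langle\nu_i,\nu_j\rangle.\tag{2.2}$$

**Lemma 2.4.** *Let $(\omega_i,h_i)$ be pairwise compatible data and let $Z\subset\bigcap_i\{h_i\ge0\}$. There is a nonexpansive $N:H\to H$ such that $Z\subset\mathrm{Fix}(N)$ and $\Gamma(\omega_i)=\{h_i\ge0\}$ for all $i$.*

*Proof.* Put $t_i=d_i/\|\nu_i\|^2$. The point $\omega_i'=\omega_i+2t_i\nu_i$ is the mirror image of $\omega_i$ in $\{h_i=0\}$. Hence $\|\omega_i'-z\|\le\|\omega_i-z\|$ exactly when $h_i(z)\ge0$. Expanding, and using $\langle\nu_i,\omega_i-\omega_j\rangle=-d_i-h_i(\omega_j)$, we obtain

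$$\|\omega_i'-\omega_j'\|^2-\|\omega_i-\omega_j\|^2=4t_it_j\big(\|\nu_j\|^2R_{ij}+\|\nu_i\|^2R_{ji}-2\langle\nu_i,\nu_j\rangle\big)\le0.$$

Thus the assignments $\omega_i\mapsto\omega_i'$ and $z\mapsto z$ for $z\in Z$ are consistent and nonexpansive. Apply Lemma 2.2. □

## 3. Inertial hybrid and shrinking projection algorithms with unbounded parameters

The two algorithms below are those of [13].

**Theorem 3.1.** *Let $C$ be a closed convex subset of a real Hilbert space $H$, and let $T:H\to H$ satisfy $\Omega:=C\cap\mathrm{Fix}(T)\ne\emptyset$. Let $0\le\tau<1$, $\psi_n<1$ and $\delta_n\in\mathbb R$. Assume one of the following:*

- (i) *$T$ is a $\tau$-strict pseudo-contraction, and* (A) *or* (B) *holds;*
- (ii) *$T$ is $\tau$-demicontractive, $I-T$ is demiclosed at zero, and* (A) *holds.*

*For $x_{-1},x_0\in C$ and $n\ge0$, let*

$$\begin{cases}w_n=x_n+\delta_n(x_n-x_{n-1}),\\ y_n=\psi_nw_n+(1-\psi_n)Tw_n,\\ C_n=\{z\in C:\|y_n-z\|^2\le\|w_n-z\|^2+(1-\psi_n)(\tau-\psi_n)\|w_n-Tw_n\|^2\},\\ Q_n=\{z\in C:\langle x_n-z,x_n-x_0\rangle\le0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases}\tag{3.1}$$

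*Then $x_n\to x^*:=P_\Omega x_0$, and*

$$\sum_{n=1}^\infty\frac{\|w_n-Tw_n\|^2}{1+\delta_n^2}\le\frac{8\|x^*-x_0\|^2}{(1-\tau)^2}.\tag{3.2}$$

*Proof.* By Lemmas 2.1 and 2.3, in both cases $T$ is $\tau$-demicontractive and $I-T$ is demiclosed at zero. Put $D=\|x^*-x_0\|$. There are three steps, of which the first is the usual one [9, 13].

**Step 1.** *Basic estimates.* Write $E_n=Q_n$. By Lemma 2.3, $C_n=C\cap\Gamma(w_n)\supset\Omega$. Also $Q_0=C$, and the characterization of projections gives $C_n\cap Q_n\subset Q_{n+1}$. By induction, the algorithm is well defined and

$$\Omega\subset E_n\subset C,\qquad x_n=P_{E_n}x_0,\qquad x_{n+1}=P_{E_n\cap\Gamma(w_n)}x_0.\tag{3.3}$$

Apply (2.1) to $E_n$ with $y=x^*$ and with $y=x_{n+1}$. It follows that $\|x_n-x_0\|$ is nondecreasing and

$$\|x_n-x^*\|^2\le D^2-\|x_n-x_0\|^2,\qquad\sum_{n=0}^\infty\|x_{n+1}-x_n\|^2\le D^2.\tag{3.4}$$

Since $x_{n+1}\in\Gamma(w_n)$, we also have

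$$(1-\tau)\|w_n-Tw_n\|=\|w_n-Nw_n\|\le2\|w_n-x_{n+1}\|.\tag{3.5}$$

**Step 2.** *We prove that $\liminf_n\|w_n-x_{n+1}\|=0$.* The Cauchy–Schwarz inequality gives

$$\|w_n-x_{n+1}\|^2\le(1+\delta_n^2)\big(\|x_{n+1}-x_n\|^2+\|x_n-x_{n-1}\|^2\big).$$

Hence $\sum_{n\ge1}\|w_n-x_{n+1}\|^2/(1+\delta_n^2)\le2D^2$. This proves the claim under (A), and together with (3.5) it proves (3.2).

If $N$ is nonexpansive, the following implication holds:

$$w_n=x_n\ \text{ and }\ \delta_{n+1}\le-1\quad\Longrightarrow\quad w_{n+2}=x_{n+2}.\tag{3.6}$$

Indeed, put $s=\|x_{n+1}-x_n\|$. Since $x_{n+1}\in\Gamma(x_n)$,

$$\|Nw_{n+1}-x_{n+1}\|\le\|w_{n+1}-x_n\|+\|Nx_n-x_{n+1}\|\le(|\delta_{n+1}|-1)s+s=\|w_{n+1}-x_{n+1}\|.$$

Thus $x_{n+1}\in\Gamma(w_{n+1})$. By (3.3), $x_{n+2}=x_{n+1}$, and so $w_{n+2}=x_{n+2}$.

Under (B) we have $w_k=x_k$, and hence $w_{k+2j}=x_{k+2j}$ for all $j$. The claim then follows from (3.4).

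**Step 3.** *We prove that $x_n\to x^*$.* Choose a subsequence with $w_{n_i}-x_{n_i+1}\to0$ and $x_{n_i+1}\rightharpoonup\bar x\in C$. By (3.5) and demiclosedness, $\bar x\in\Omega$. Therefore $D\le\|\bar x-x_0\|\le\lim_n\|x_n-x_0\|$. The first inequality in (3.4) now gives convergence of the whole sequence. □

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, let $x_{-1},x_0\in C$, $C_0=C$, and*

$$\begin{cases}w_n=x_n+\delta_n(x_n-x_{n-1}),\\ y_n=\psi_nw_n+(1-\psi_n)Tw_n,\\ C_{n+1}=\{z\in C_n:\|y_n-z\|^2\le\|w_n-z\|^2+(1-\psi_n)(\tau-\psi_n)\|w_n-Tw_n\|^2\},\\ x_{n+1}=P_{C_{n+1}}x_0.\end{cases}\tag{3.7}$$

*Then $x_n\to P_\Omega x_0$, and* (3.2) *holds.*

*Proof.* Here $C_{n+1}=C_n\cap\Gamma(w_n)$, so (3.3) holds with $E_n=C_n$. The preceding proof used no other property of the sets $E_n$. □

**Remark 3.3.** (i) In [13], $T$ is a self-mapping of $C$, although $w_n$ may leave $C$. Replacing $N$ by $NP_C$ extends such a $\tau$-strict pseudo-contraction to $H$, with the same $\tau$ and the same fixed points. Since bounded sequences satisfy (A), the theorems above contain [13, Theorems 3.1 and 3.2].

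(ii) The parameters may depend on the iterates, provided that the resulting sequence satisfies the stated condition.

## 4. Necessity of the conditions

**Theorem 4.1.** *Let $H$ be an infinite-dimensional real Hilbert space, $C=H$, $0\le\tau<1$ and $\psi_n<1$. Fix one of the Algorithms* (3.1) *and* (3.7)*. If $\{\delta_n\}$ satisfies neither* (A) *nor* (B)*, then there are a $\tau$-strict pseudo-contraction $T:H\to H$ with $\mathrm{Fix}(T)\ne\emptyset$ and points $x_{-1},x_0$ such that $\{x_n\}$ converges strongly to a point outside $\mathrm{Fix}(T)$.*

*Proof.* By Lemma 2.3, it suffices to construct the nonexpansive mapping $N$ and set $T=(N-\tau I)/(1-\tau)$. Fix a unit vector $e$, identify $\xi\in\mathbb R$ with $\xi e$, and put $x_0=0$. The iterates will move along $\mathbb Re$ for $m$ steps and almost orthogonally to it afterwards. The proof has five steps.

**Step 1.** *We prescribe the first $m$ iterations.*

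An *axial run* of length $m$ consists of a number $x_{-1}$ and numbers $c_n\ge w_n$ for $0\le n<m$. Here $w_n=x_n+\delta_n(x_n-x_{n-1})$, and the iterates are defined as follows.

- If $c_n=w_n$, we call $n$ *idle* and put $x_{n+1}=x_n$.
- If $c_n>w_n$, we call $n$ *active* and put $x_{n+1}=\max\{x_n,c_n\}$.

An active index carries the *axial datum* $(w_n,\langle e,\cdot\rangle-c_n)$. We label it $\bar n$, so $d_{\bar n}=c_n-w_n$.

Suppose that $N$ fixes the idle $w_n$ and has $\Gamma(w_n)=\{\langle e,\cdot\rangle\ge c_n\}$ for active $n$. Then both algorithms generate $x_1,\dots,x_m$. If moreover $x_m>0$, the set $E_m$ in (3.3) is $\{\langle e,\cdot\rangle\ge x_m\}$.

For two axial data, (2.2) reads $(c_i-c_j)(d_{\bar i}-d_{\bar j})\le0$. Call the run *good* if its data are pairwise compatible and

$$x_m-w_n<\tfrac32d_{\bar n}\quad(n\text{ active}),\qquad w_n>x_m\quad(n\text{ idle}).\tag{4.1}$$

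Suppose that a good run of length $n$ satisfies

$$w_n\le x_n,\qquad x_n-w_n<d_{\bar j}\quad\text{for all active }j<n.\tag{4.2}$$

Then $c_n=x_n+\eta$ extends it to a good run for all small $\eta>0$. Indeed, $c_n>c_j$ and $d_{\bar n}<d_{\bar j}$ for active $j<n$, and the inequalities (4.1) are strict. We call this a *short step* of length $\eta$.

Since (A) fails, only finitely many $\delta_n$ vanish. We choose an index $K$ and a good run of length $K$.

*If no $\delta_n$ vanishes,* take $K=0$ and $x_{-1}=1/\delta_0$, so that $w_0=-1$.

*Otherwise,* let $k$ be the last index with $\delta_k=0$. Since (B) fails, there is a least $K\in\{k,k+2,\dots\}$ with $\delta_{K+1}>-1$. Take

$$x_{-1}=0,\qquad c_n=\max\{w_n,(w_n+3)/4\}\quad(n<K).\tag{4.3}$$

This run is good: $x_K<1$, idle indices have $w_n\ge1$, and active indices have $c_n=1-\frac13d_{\bar n}$ and $1-w_n=\frac43d_{\bar n}$. It is the run of the algorithm on $\mathbb R$ for the nonexpansive mapping $\xi\mapsto\max\{\xi,(3-\xi)/2\}$. Hence $w_K=x_K$ by (3.6).

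In both cases $\delta_n\ne0$ for $n>K$, and (4.2) holds at $n=K$. Append a short step of length $\eta$. If $\delta_{K+1}>0$, put $m=K+1$.

If $\delta_{K+1}<0$, then $x_{K+1}-w_{K+1}=|\delta_{K+1}|\eta$, and (4.2) holds at $n=K+1$ for small $\eta$. In the first case this is because $d_{\bar0}>1$. In the second it is because $|\delta_{K+1}|<1$ and $d_{\bar K}=\eta$. Fix such a step, append a second short step, and put $m=K+2$.

We now have good runs of length $m$ that differ only in the length $\eta$ of the last step, which may be arbitrarily small. They satisfy $x_m=x_{m-1}+\eta$ and $w_m=x_m+\delta_m\eta$, and $\delta_n\ne0$ for $n\ge m$. If $\delta_m<0$, then $m=K+2$, so $x_{m-1}>0$ and $w_{m-1}<x_{m-1}$.

**Step 2.** *We choose the lengths and directions of the later steps.*

For $k\ge1$ put $\theta_k=\delta_{m+k}$, so that $\sum\theta_k^{-2}<\infty$. We choose a nondecreasing sequence $\kappa_k\in(0,\frac1{26}]$ and a square-summable sequence $s_k>0$ such that, with

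$$a_k=\begin{cases}8/13,&\theta_k<0,\\-\kappa_k,&\theta_k>0,\end{cases}\qquad\mu_k=-\theta_ka_ks_k,$$

we have

$$\mu_k\ge1,\qquad\sup_{j>k}s_j\le\frac{\mu_k}{100},\qquad s_{k+1}\le\frac54s_k,\qquad\kappa_ks_{k+1}\le\frac1{50}.\tag{4.4}$$

To do this, note that $\sigma_k=26\sum_{j\ge k}(4/5)^{j-k}|\theta_j|^{-1}$ is square-summable by Young's convolution inequality. Take $L$ with $\sigma_k\le1/100$ for $k\ge L$. For these $k$ put $s_k=\sigma_k$ and $\kappa_k=1/26$. Then, for $k=L-1,\dots,1$ in turn, choose first $\kappa_k\le\kappa_{k+1}$ small enough and then $s_k$ large enough. Put $S=\sup_ks_k$.

Let $G=(G_{kl})_{k,l\ge1}$ be the symmetric matrix with

$$G_{kk}=1,\qquad G_{k,k+1}=a_k,\qquad G_{k,k+2}=\tfrac2{13}\ \text{ if }\theta_k<0\text{ and }\theta_{k+1}<0,$$

and with all other entries above the diagonal equal to zero.

The matrix $G$ is positive semidefinite. To see this, cut the index set between $k$ and $k+1$ whenever $\theta_k>0$. Then $13G=2G'+G''$, where $G'$ is block diagonal and its blocks have the diagonals $1,4,6,4,1$. These blocks are Gram matrices of vectors $f_j+2f_{j+1}+f_{j+2}$ with $\{f_j\}$ orthonormal. The matrix $G''$ is tridiagonal, with unit diagonal and off-diagonal entries of modulus at most $1/2$, so it is positive semidefinite too.

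Since $\dim H=\infty$, we can choose unit vectors $u_1,u_2,\ldots\in e^\perp$ as follows.

- For Algorithm (3.1), take $\langle u_k,u_l\rangle=G_{kl}$, and put $v_k=u_{k+1}$ for $k\ge1$.
- For Algorithm (3.7), take $\{u_k\}$ orthonormal, and put $v_k=u_{k+1}+a_ku_k$ for $k\ge1$.

In both cases put $v_0=u_1$, $q_0=0$ and $q_k=\sum_{j\le k}s_ju_j$. The Gram matrix of $\{u_k\}$ is bounded on $\ell^2$, so $q_k$ converges to some $q_\infty$.

For $k\ge0$ and $l\ge1$ define

$$M_{kl}=\langle v_k,u_l\rangle,\qquad r_{kl}=\max\{0,M_{kl}/a_l\},\qquad b_{kl}=\langle v_k,q_{k+1}-q_l\rangle.$$

For both algorithms, $M_{k,k+1}=1$, $M_{ll}=a_l$, and $M_{kl}\in\{0,G_{k+1,l}\}$. Reading off the entries and using $\kappa_{l-1}\le\kappa_l$, we get

$$r_{l-1,l}\le\tfrac{13}8,\qquad r_{l+1,l}\le\tfrac14,\qquad r_{kl}\le1\ \ (k\le l-2),\qquad r_{kl}=0\ \ (k\ge l+2).\tag{4.5}$$

With $\mu_\infty=1$, we also have

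$$b_{kl}\le\mu_l/50\qquad(0\le k<\infty,\ 1\le l\le\infty).\tag{4.6}$$

Indeed, if $k\ge l$, then $b_{kl}=\sum_{j=l+1}^{k+1}M_{kj}s_j\le2\sup_{j>l}s_j$. If $k<l$, then $b_{kl}=-\sum_{j=k+2}^lM_{kj}s_j\le\kappa_{k+1}s_{k+2}$. In both cases (4.4) applies.

**Step 3.** *We prescribe the remaining iterates and half-spaces.*

Let $\varepsilon>0$ be small. All $O$-terms below are uniform in the indices $k$ and $l$. Write $\rho=x_m$. We fix the last length $\eta$ of Step 1, and a vector $\nu_0=\alpha e+\beta u_1$, according to the sign of $\delta_m$.

*Case P: $\delta_m>0$.* Put $t=\delta_m\eta$. Fix $\eta$, independent of $\varepsilon$, so small that every idle $w_n$ is at least $\xi_0:=\rho+2t$. Take $\alpha=\varepsilon^2s_1/(2t)$ and $\beta=1$. Here $w_m=\rho+t$.

*Case N: $\delta_m<0$.* Put $\Lambda=8S+4$ and $\eta=\Lambda\varepsilon^3/|\delta_m|$. Take $\alpha=1$ and $\beta=\varepsilon/4$, and fix $\xi_0>x_{m-1}$ not exceeding any idle $w_n$. Here $w_m=\rho-\Lambda\varepsilon^3$.

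In both cases $\alpha/\beta=O(1/\varepsilon)$. Moreover $\rho$, $\xi_0-\rho$ and all $d_{\bar n}$ have positive limits as $\varepsilon\to0$.

Define

$$z_k=p_ke+\varepsilon^2q_k,\qquad p_0=\rho,\qquad p_{k+1}=p_k-\varepsilon^4s_{k+1}\langle u_{k+1},q_k\rangle/p_k.$$

Since the Gram matrix is banded, $\sum_ks_{k+1}|\langle u_{k+1},q_k\rangle|\le2\sum_ks_k^2$. For small $\varepsilon$, induction therefore gives $p_k\ge\rho/2$, $p_k=\rho+O(\varepsilon^4)$ and $p_{k+1}-p_k=O(\varepsilon^4s_{k+1})$. The same bound shows that $\{p_k\}$ converges, so $z_k\to z_\infty$ for some $z_\infty$. The recursion ensures that $z_{k+1}-z_k\perp z_k$.

For $k\ge1$ put

$$\nu_k=\frac{z_k}\rho+\frac{z_{k+1}-z_k}{\varepsilon s_{k+1}}+\varepsilon(v_k-u_{k+1})=e+\varepsilon v_k+O(\varepsilon^2),\tag{4.7}$$

and for $k\ge0$ put $h_k(z)=\langle\nu_k,z-z_{k+1}\rangle$. We claim that $z_{k+1}$ is the projection of $0$ onto

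$$\begin{aligned}&\{z:\langle z_k,z-z_k\rangle\ge0,\ h_k(z)\ge0\}&&\text{for Algorithm (3.1)},\\&\{z:\langle e,z\rangle\ge\rho,\ h_0(z)\ge0,\dots,h_k(z)\ge0\}&&\text{for Algorithm (3.7)}.\end{aligned}\tag{4.8}$$

We use the projection test. For $0\le\lambda\le\frac65s_1$ and small $\varepsilon$,

$$z_0+\lambda\varepsilon^2u_1=(\lambda\varepsilon^2/\beta)\nu_0+(\rho-\lambda\varepsilon^2\alpha/\beta)e\tag{4.9}$$

has nonnegative coefficients. Taking $\lambda=s_1$ settles $k=0$.

For Algorithm (3.1) and $k\ge1$, the point $z_{k+1}$ lies on both boundaries, and

$$z_{k+1}=(1-\varepsilon s_{k+1}/\rho)z_k+\varepsilon s_{k+1}\nu_k.$$

So the test applies.

For Algorithm (3.7) we have $p_k=\rho$, and $\nu_k=z_k/\rho+\varepsilon(u_{k+1}+a_ku_k)$ for $k\ge1$. Since $\nu_j\perp u_i$ for $i\ge j+2$, the point $z_{k+1}$ lies on all the boundaries in (4.8). We show by induction that

$$z_{k-1}+\lambda\varepsilon^2u_k\in\mathrm{cone}\{e,\nu_0,\dots,\nu_{k-1}\}\qquad(0\le\lambda\le\tfrac65s_k).$$

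The case $k=1$ is (4.9). Let $0\le\lambda\le\frac65s_{k+1}\le\frac32s_k$ and $\gamma=\lambda\varepsilon/\rho=O(\varepsilon)$. Then

$$z_k+\lambda\varepsilon^2u_{k+1}=\lambda\varepsilon\nu_k+(1-\gamma)(z_{k-1}+\lambda'\varepsilon^2u_k),\qquad\lambda'=s_k-\frac{\lambda a_k}{1-\gamma}.$$

As $-\frac3{52}s_k\le\lambda a_k\le\frac{12}{13}s_k$, we have $0\le\lambda'\le\frac65s_k$ for small $\varepsilon$, uniformly in $k$. This completes the induction, and $\lambda=s_{k+1}$ proves the claim.

**Step 4.** *We verify compatibility.*

Put

$$\omega_0=w_m,\qquad\omega_l=z_l+\theta_l(z_l-z_{l-1})\quad(1\le l<\infty),\qquad\omega_\infty=z_\infty,$$

and let $h_\infty(z)=\langle e,z-z_\infty\rangle-\varepsilon^3$, so that $\nu_\infty=e$. We show that for small $\varepsilon$ the pairs $(\omega_l,h_l)$, $0\le l\le\infty$, are data, and that these and the axial data are pairwise compatible.

From now on $1\le l\le\infty$. When $l=\infty$, terms containing $1/a_l$ or $r_{kl}$ are read as zero. Since $\theta_ls_l=-\mu_l/a_l$ and $|a_l|\ge\kappa_1$ for finite $l$,

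$$\omega_l=\big(\rho+O(\varepsilon^4\mu_l)\big)e+\varepsilon^2(q_l-\mu_lu_l/a_l).\tag{4.10}$$

Together with (4.7), this gives

$$-h_k(\omega_l)=\varepsilon^3\big(b_{kl}+\mu_lM_{kl}/a_l+O(\varepsilon\mu_l)\big)\qquad(1\le k<\infty).$$

For finite $l$ we have $b_{ll}=s_{l+1}>0$ and $M_{ll}=a_l$, while $d_\infty=\varepsilon^3$. Hence $d_l\ge\varepsilon^3\mu_l(1-O(\varepsilon))>0$. By (4.6) and (4.10),

$$R_{kl}\le\tfrac1{50}+r_{kl}+O(\varepsilon)\quad(1\le k<\infty),\qquad R_{\infty l}\le1+O(\varepsilon).\tag{4.11}$$

In the same way, since $\alpha/\beta=O(1/\varepsilon)$,

$$-h_0(\omega_l)=\beta\varepsilon^2\big(b_{0l}+\mu_lM_{0l}/a_l+O(\varepsilon\mu_l)\big),\qquad\text{so}\qquad R_{0l}\le2\beta/\varepsilon.\tag{4.12}$$

On the axis we have

$$-h_l((\rho+\xi)e)=-\xi\big(1+O(\varepsilon^2)\big)+\varepsilon^3\big(g_l+O(\varepsilon)\big),\qquad h_0((\rho+\xi)e)=\alpha\xi-\beta\varepsilon^2s_1.\tag{4.13}$$

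Here $g_l=\langle v_l,q_{l+1}\rangle$ for finite $l$ and $g_\infty=1$, so $|g_l|\le2S+1$.

All gradients are $e+O(\varepsilon)$, except $\nu_0$ in Case P. For two such gradients, (2.2) holds for small $\varepsilon$ provided that

$$R_{ij}\le\gamma+O(\varepsilon),\qquad R_{ji}\le\gamma'+O(\varepsilon),$$

where $\gamma,\gamma'\ge0$ and $\gamma+\gamma'$ is at most a fixed constant less than $2$. We go through the pairs.

(a) *Two indices $1\le k<l\le\infty$.* By (4.5) and (4.11), we can take $\gamma+\gamma'\le\frac{15}8+\frac1{25}<2$.

(b) *An axial datum $\bar n$ and $l\ge1$.* Since $c_n\le\rho$, (4.10) gives $R_{\bar nl}\le O(\varepsilon)$. By (4.1) and (4.13), $R_{l\bar n}\le\frac32+O(\varepsilon)$.

(c) *The index $0$ in Case N.* Here $d_0=\varepsilon^3(\Lambda+s_1/4)>0$. By (4.12) and (4.13),

$$R_{0l}\le\tfrac12,\qquad R_{l0}\le\frac{\Lambda+2S+1}\Lambda+O(\varepsilon)=\tfrac54+O(\varepsilon).$$

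For an axial datum,

$$R_{\bar n0}=\frac{c_n-\rho+\Lambda\varepsilon^3}{d_0}\le\frac\Lambda{\Lambda+s_1/4}<1,\qquad R_{0\bar n}=\frac{\rho-w_n}{d_{\bar n}}+O(\varepsilon^3).$$

If $c_n\ge x_{m-1}$, then $\rho-c_n=O(\varepsilon^3)$, so $R_{0\bar n}=1+O(\varepsilon^3)$. If $c_n<x_{m-1}$, then $R_{\bar n0}\le0$ for small $\varepsilon$, and $R_{0\bar n}\le\frac32+O(\varepsilon^3)$. Either set of bounds suffices.

(d) *The index $0$ in Case P.* Here $d_0=\varepsilon^2s_1/2>0$. For every other datum $i$, axial or not, $h_i(\omega_0)\ge t/2$ when $\varepsilon$ is small. Hence $R_{i0}\le-t/(s_1\varepsilon^2)$. On the other hand, $R_{0i}\le O(1/\varepsilon)$ by (4.12) and (4.13). All gradients have norm $1+O(\varepsilon)$. Thus the left side of (2.2) tends to $-\infty$ uniformly in $i$, while the right side stays bounded.

**Step 5.** *We conclude.*

Fix $\varepsilon$ small enough. By (4.13) and the choice of $\xi_0$, the ray $Z=\{\xi e:\xi\ge\xi_0\}$ lies in the half-spaces of all the data. It contains every idle $w_n$. Let $N$ be given by Lemma 2.4.

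By Step 1, the algorithm reaches $x_m=z_0$ and $w_m=\omega_0$. By (4.8) and induction, $x_{m+k}=z_k$ and $w_{m+k}=\omega_k$ for all $k$. Hence $x_n\to z_\infty$. Since $\Gamma(z_\infty)=\{h_\infty\ge0\}$ omits $z_\infty$, this limit is not a fixed point, whereas $\mathrm{Fix}(T)\supset Z\ne\emptyset$. □

**Theorem 4.2.** *Let $H$ be infinite-dimensional, and let $C$, $\tau$, $\{\psi_n\}$ and the algorithm be as in Theorem 4.1. If* (A) *fails, then there are a Lipschitz $\tau$-demicontractive mapping $T$, with $\mathrm{Fix}(T)\ne\emptyset$ and $I-T$ demiclosed at zero, and points $x_{-1},x_0$ such that $\{x_n\}$ converges strongly to a point outside $\mathrm{Fix}(T)$.*

*Proof.* By Theorem 4.1 we may assume that (B) holds with some index $k$. Since $|\delta_n|\to\infty$, there is $K\in\{k,k+2,\dots\}$ such that $\delta_{K+1}<-1$ and $\delta_n\ne0$ for $n>K$. The run (4.3) is good, and $w_K=x_K$ by (3.6).

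Append $c_K=x_K+\eta'$ with a small fixed $\eta'>0$, then $c_{K+1}=x_{K+1}+\eta$, and put $m=K+2$. For small $\eta$, this run has all the properties obtained in Step 1, except that the axial data with indices $K$ and $K+1$ need not be compatible. Steps 2–4 do not use that compatibility. Apply Lemma 2.4 to $Z$ and all the data except $\bar K$, and call the resulting nonexpansive mapping $N_0$.

Let $W=\{\langle e,\cdot\rangle\ge c_K\}$. For small $\varepsilon$ we have $\mathrm{Fix}(N_0)\subset\{h_\infty\ge0\}\subset W$, while $w_K\notin W$.

The point $w_K$ has positive distance from the set of all other prescribed evaluation points. Indeed, it differs from the finitely many $w_n$ with $n\le m$ and $n\ne K$. For $l\ge1$ and small $\varepsilon$, (4.10) gives $\|\omega_l-w_K\|\ge\eta'/2$ if $\mu_l\le1/\varepsilon$, and $\|\omega_l-w_K\|\ge\varepsilon/2$ otherwise.

Put $N_1=2P_W-I$. Take a closed ball $B$ centered at $w_K$ that contains no other prescribed evaluation point and on which $\|x-N_ix\|\ge c>0$ for $i=0,1$. Let $\varphi:H\to[0,1]$ be Lipschitz, equal to $1$ at $w_K$ and to $0$ outside $B$. Define

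$$N=(1-\varphi)N_0+\varphi N_1.$$

This mapping is Lipschitz and realizes all the data, so it generates the prescribed iterates.

Let $z\in\mathrm{Fix}(N_0)$. Both $N_i$ are nonexpansive and fix $z$. Hence $\|Nx-z\|\le\|x-z\|$ and $2\langle x-N_ix,x-z\rangle\ge\|x-N_ix\|^2$ for all $x$. It follows that $2\langle x-Nx,x-z\rangle\ge c^2$ on $B$, so $\|x-Nx\|$ is bounded away from zero there. Therefore $\mathrm{Fix}(N)=\mathrm{Fix}(N_0)$, and $I-N$ inherits demiclosedness at zero from $I-N_0$. By Lemma 2.3, $T=(N-\tau I)/(1-\tau)$ is the required mapping. □

Call $\{\delta_n\}$ *admissible* for an algorithm and a class of mappings if $x_n\to P_\Omega x_0$ for every $T$ in the class, every closed convex $C$ with $\Omega\ne\emptyset$, and all $x_{-1},x_0\in C$. The four theorems combine as follows.

**Corollary 4.3.** *Let $H$ be infinite-dimensional, $0\le\tau<1$ and $\psi_n<1$. For each of the Algorithms* (3.1) *and* (3.7)*, a real sequence $\{\delta_n\}$ is admissible*

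- (i) *for $\tau$-strict pseudo-contractions if and only if* (A) *or* (B) *holds;*
- (ii) *for $\tau$-demicontractive mappings with $I-T$ demiclosed at zero if and only if* (A) *holds.*

**Remark 4.4.** (i) The criteria do not change if one asks only for weak convergence to some point of $\Omega$, because the counterexamples converge in norm to a point that is not fixed.

(ii) Necessity requires some assumption on the dimension. On the real line, every nonnegative sequence is admissible. To see this, let $x_0\le x^*$, so that $\{x_n\}$ is nondecreasing. For each $n\ge1$, either $x_{n+1}=x_n$, and then $w_{n+1}=x_{n+1}$, or $x_n\le w_n<x_{n+1}$. Hence $\liminf_n|w_n-x_{n+1}|=0$, and Step 3 of the proof of Theorem 3.1 applies. We do not determine all admissible sequences in finite dimension.

## 5. Examples

**Example 5.1.** Consider strict pseudo-contractions on an infinite-dimensional space, and either algorithm.

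(i) For $\alpha>0$, the sequence $\delta_n=n^\alpha$ is admissible exactly when $\alpha\le1/2$. The sequence $\sqrt{n\log(n+2)}$ is admissible, but $\sqrt n\,\log(n+2)$ is not.

(ii) Every sequence with a bounded subsequence is admissible, however large its other terms are.

(iii) The sequence $\delta_n=-n$, $n\ge0$, is admissible by (B). It ceases to be admissible if $\delta_0$ is replaced by any nonzero number. Thus admissibility can depend on a single term.

**Example 5.2.** For Algorithm (3.1), the growth exponent $1/2$ cannot be raised even in $H=C=\mathbb R^2$. Given $\alpha>1/2$, we exhibit nonnegative parameters $\delta_n\sim n^\alpha$ for which the algorithm fails. For large $t$, let

$$F(p,q)=\big(-\min\{1,\max\{2t-p,0\}\},\ \max\{-1,\min\{q,1\}\}\big),\qquad T=I-2F,\qquad\tau=0.$$

Each component of $F$ is a nondecreasing $1$-Lipschitz function of its own variable, so $T$ is nonexpansive. We have

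$$\mathrm{Fix}(T)=[2t,\infty)\times\{0\},\qquad\Gamma(w)=\{z:\langle Fw,w-z\rangle\ge\|Fw\|^2\}.$$

Put $\sigma_1=1$, $\sigma_2=(t-1)/(t+1)$, and $\sigma_n=\min\{1/2,n^{-\alpha}\}$ for $n\ge3$. For $n\ge1$ define

$$\ell_{n+1}=\sigma_n+\sigma_{n+1},\qquad p_1=t,\qquad\gamma_n=\sigma_n/p_n,\qquad p_{n+1}=p_n+\gamma_n\ell_{n+1}.$$

Since $\sum\sigma_n^2<\infty$, we have $p_n=t+O(1/t)$ uniformly in $n$. Take $x_0=0$, $x_{-1}=-(t-1+1/t,\,1/t)$, $\delta_0=1$, $\delta_1=0$, and

$$\delta_n=\frac{2-\ell_{n+1}(1+\gamma_n)}{\ell_n(1-\gamma_{n-1})}\qquad(n\ge2).$$

For large fixed $t$, these parameters are nonnegative and $\delta_n/n^\alpha\to1$.

We claim that $x_n=\hat x_n:=(p_n,(-1)^n\sigma_n)$ for $n\ge1$. First, $\Gamma(w_0)=\{(p,q):p-q/t\ge t+1/t\}$, so $x_1=(t,-1)=w_1$. If the claim holds up to $n\ge2$, then

$$w_n=\big(t,\ (-1)^n(2-\sigma_{n+1})\big)+O(1/t).$$

Thus, for $n\ge1$, we have $Fw_n=-\nu_n$ with $\nu_n=(1,(-1)^{n+1})$. The definitions of $\sigma_2$ and $\delta_n$ give $\langle\nu_n,\hat x_{n+1}-w_n\rangle=2$, and that of $p_{n+1}$ gives $\hat x_{n+1}-x_n\perp x_n$. The slope of $\hat x_{n+1}$ lies between those of $x_n$ and $\nu_n$, so the projection test yields $x_{n+1}=\hat x_{n+1}$.

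Consequently $x_n\to(p_\infty,0)$ with $p_\infty<2t$, and this point is not fixed.
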